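# Most Robust Fractions of $2^k$ Factorial Experiments with Binary Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many runs a fraction of a $2^k$ experiment needs in order to be robust to the unknown parameters of a main-effects logit model. Robustness is measured by the smallest D-efficiency over the box $[-b,b]^{k+1}$, a criterion under which the full factorial is best. We find the limiting relative efficiency, as $k\to\infty$, of the best regular fraction with $2^m$ runs. It is an explicit step function of $\log m/\log k$, followed by an explicit curve when $m$ is proportional to $k$, and we construct designs that attain it. A regular fraction needs exponentially many runs to match the full factorial, about $2^{0.988k}$ when $b=3$. Every regular fraction of polynomial size has efficiency at most $\exp(-k^\gamma)$ for some $\gamma>0$. Without regularity, $k^{3/2+o(1)}$ runs are necessary and sufficient to match the full factorial.

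*Key words and phrases:* D-optimality, divisible code, fractional factorial design, logistic regression, maximin efficiency, nonregular design.

## 1. Introduction

The aim of this paper is to decide which fractions of a two-level factorial can be trusted when the response is binary and little is known about the factor effects. Under a linear main-effects model the question is settled: a regular fraction of resolution III, with at most $2k$ runs, has the same information matrix per observation as the full factorial. Under a generalized linear model the information depends on the unknown parameters, and a fraction that is efficient at one parameter value may be useless at another.

One standard response to this dependence is to maximize the minimum efficiency over a parameter region (Dette, 1997). Braess and Dette (2007) showed that such designs may need arbitrarily many support points as the region grows in a fixed dimension. With several factors, robust designs have mostly been found numerically (Woods et al., 2006; Dror and Steinberg, 2006). The comparison of regular and nonregular fractions has been developed mainly for linear models (Xu, Phoa and Wong, 2009).

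Yang, Mandal and Majumdar (2012) studied the maximum loss of efficiency for two factors with a binary response. Yang, Mandal and Majumdar (2016), hereafter YMM, treated $k$ factors. They showed that regular fractions are often not locally D-optimal. They also identified most robust minimally supported designs when the information weights vary freely in an interval. From simulations with four factors, they concluded that regular fractions remain among the most robust designs when the signs of the effects are unknown. We know of no earlier result that determines, for large $k$, how robust a fraction of a given size can be.

The odor experiment discussed by YMM shows what can go wrong. It used the half-fraction $D=-ABC$, in which every run has $x_1+x_2+x_3+x_4=\pm2$. If the four effects are equal and the intercept is zero, the design omits all six settings with success probability one half.

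We show that this is the first of an infinite sequence of arithmetic obstructions, and that these obstructions exactly determine the limiting efficiency of the best regular fraction. Nonregular fractions avoid all of them. As a result, regularity has an exponential cost in run size, and maximum resolution can select a poor design.

Section 2 fixes notation. Section 3 treats regular fractions and Section 4 nonregular ones. Examples are in Section 5 and open questions in Section 6. All proofs are in the Supplementary Materials.

## 2. Preliminary Setup

For a setting $x\in\{-1,1\}^k$, write $z=(1,x')'$ and $\eta=z'\beta$, where $\beta=(\beta_0,\ldots,\beta_k)'$. Under the logit link an observation has weight
$$\nu(\eta)=\frac1{2+e^{\eta}+e^{-\eta}}.$$
This function is even and decreases in $|\eta|$. It satisfies $\nu(\eta)\le e^{-|\eta|}$ and $\nu(\eta+\delta)\le e^{|\delta|}\nu(\eta)$.

A design $p$ is a probability distribution on the $2^k$ settings, and $u$ denotes the uniform one. Put
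$$M(p,\beta)=E_p[\nu(\eta)zz'],\qquad \Psi(p,\beta)=|M(p,\beta)|^{1/(k+1)},\qquad \Psi^*(\beta)=\max_p\Psi(p,\beta).$$
The arithmetic–geometric mean inequality gives
$$\Psi(p,\beta)\le E_p\nu(\eta)\le 1/4.\tag{2.1}$$

Fix $b>0$ and let $B=[-b,b]^{k+1}$. The *maximin efficiency* of $p$ is
$$\mathrm{Eff}(p)=\min_{\beta\in B}\frac{\Psi(p,\beta)}{\Psi^*(\beta)}.$$
In the notation of YMM this is $1-R_{\max}(p)$, with the maximum taken over the weight vectors generated by $\beta\in B$. The criterion is concave in $p$ and is unchanged when the levels of a factor are switched. Averaging over all switches shows that $\mathrm{Eff}(p)\le\mathrm{Eff}(u)$. We call $\mathrm{Eff}(p)/\mathrm{Eff}(u)$ the *relative efficiency* of $p$.

A *regular fraction* with at most $2^m$ runs is the set of settings
$$x_i(y)=\pm\prod_{l\in I_i}(1-2y_l),\qquad y\in\{0,1\}^m,\quad i=1,\ldots,k,\tag{2.2}$$
for fixed signs and fixed sets $I_i\subset\{1,\ldots,m\}$. A *word* is a nonempty set of factors whose product is constant on the fraction. Let $\rho(k,m)$ be the largest relative efficiency of a design supported in such a fraction. The allocation need not be uniform.

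The answers are expressed through
$$\theta(h)=2h\sum_{r\in\mathbb Z}\nu\big((2r+1)h\big),\qquad r_b=\frac{\theta(2b)}{\theta(b)}.$$
The function $\theta$ is positive, continuous and strictly decreasing (Lemma S1), so $0<r_b<1$. For large $h$, $\theta(h)\sim4he^{-h}$.

Limits are taken as $k\to\infty$, and $f\ll g$ means $f/g\to0$. Positive constants $C,c$ may depend on $b$ and other fixed quantities, but not on $k$, $\beta$ or the design.

## 3. Robustness of Regular Fractions

### 3.1 The best regular fraction of a given size

We begin with the benchmark.

**Theorem 3.1.** *The full factorial satisfies*
$$\mathrm{Eff}(u)\sim\frac{4\theta(b)}{b\sqrt{2\pi k}}.$$

The main result says how much of this efficiency a regular fraction can retain.

**Theorem 3.2.** *Let $m=m(k)$.*

*(a) If $m\gg\sqrt k\log k$ and $m/k\to\alpha\in[0,1)$, then*
$$\rho(k,m)\to\min\Big\{1,\ \frac{r_b}{\sqrt{1-\alpha}}\Big\}.$$

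*(b) If $j\ge2$ is a fixed integer and $k^{1/(j+1)}\log^jk\ll m\ll(k/\log k)^{1/j}$, then*
$$\rho(k,m)\to\frac{\theta(2^jb)}{\theta(b)}.$$

*In both cases the limit is attained by the uniform allocation on an explicit regular fraction that does not depend on $b$.*

Since $\rho(k,m)$ is nondecreasing in $m$, the required run sizes follow at once.

**Corollary 3.1.** *For a fixed target $E\in(r_b,1)$, the smallest regular fraction that supports a design of relative efficiency at least $E$ has*
$$2^{(1-r_b^2/E^2+o(1))k}$$
*runs. Moreover, $\rho(k,m)\to0$ if and only if $\log m/\log k\to0$.*

The usual rule for choosing among regular fractions also fails under this criterion.

**Corollary 3.2.** *As $k\to\infty$ through even values, every design on a half-fraction of maximum resolution has relative efficiency at most $r_b+o(1)$. Some other regular half-fraction, with uniform allocation, has relative efficiency $1-o(1)$.*

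### 3.2 Regular fractions of polynomial size

The obstruction behind Theorem 3.2 has a simple form for finite $k$. Define
$$D_j(m)=\sum_{s=0}^j(j+1-s)\binom ms.$$

**Theorem 3.3.** *(a) Suppose $j\ge1$ and $k\ge2^jD_j(m)$. For every regular fraction with at most $2^m$ runs there is $a\in\{-1,0,1\}^k$ such that*
$$a'x\equiv2^j\pmod{2^{j+1}}\quad\text{at every run }x.$$

*(b) For each $A\ge1$ there is $\gamma>0$ such that, for large $k$, every design supported in a regular fraction with at most $k^A$ runs has $\mathrm{Eff}(p)\le\exp(-k^\gamma)$.*

**Remark 3.1.** The failure is not peculiar to the D-criterion. Let $j\ge2$, $\beta_0=0$ and $\beta_i=ba_i$. Reversing the sign of one nonzero effect preserves the sign of $\eta$ at every run. Under either parameter value, all $N$ responses of an experiment agree with these signs with probability at least $1-Ne^{-(2^j-2)b}$. So there are parameter values at which a regular fraction of polynomial size needs $\exp(k^{\Omega(1)})$ observations merely to determine the sign of an effect of size $b$.

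**Remark 3.2.** The upper bounds apply to every subset of a regular fraction, and so cover some nonregular designs. The columns of a quaternary code design with $2^m$ runs (see Xu, Phoa and Wong, 2009) are quadratic polynomials over $\mathbb F_2$ in $m$ variables. Such a design lies in a regular fraction with at most $2^{m(m+1)/2}$ runs. Its relative efficiency therefore tends to zero when $m=k^{o(1)}$.

### 3.3 Construction of asymptotically most robust regular fractions

Fix integers $q\ge2$ and $d\ge20$. We define a fraction $F_j$ in $q^{j+1}$ factors, generated by $s_j$ uniform binary variables.

1. $F_0$ is the full factorial in $q$ factors, with $s_0=q$.
2. Given $F_{j-1}$, identify its generating vectors with the field of order $2^{s_{j-1}}$. Fix distinct field elements $e_1,\ldots,e_q$.
3. Draw a uniform polynomial $P$ of degree less than $d$ over this field. Let $w_l$ be the run of $F_{j-1}$ generated by $P(e_l)$.
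4. Draw independent uniform signs $\sigma_1,\ldots,\sigma_q$ and output $x=(\sigma_1w_1,\ldots,\sigma_qw_q)$.

Evaluating $P$ is $\mathbb F_2$-linear in its coefficients. Hence $F_j$ is regular, the output is uniform on it, and
$$s_j=q+ds_{j-1}\le2qd^j.$$
Any $d$ of the $w_l$ are independent. Deleting columns gives regular fractions with fewer factors.

**Theorem 3.4.** *Let $0<T<\pi/2^j$. There are $C,c>0$, depending only on $j$ and $T$, such that whenever $\max_i|\omega_i|\le T$,*
$$\Big|E_{F_j}e^{\mathrm i\omega'x}-\prod_i\cos\omega_i\Big|\le Cq^je^{-cd}.$$

**Remark 3.3.** Theorems 3.3 and 3.4 meet at the same frequency. The first produces $\omega=\pi a/2^j$ at which the characteristic function equals $-1$. The second shows that below this frequency a regular fraction can imitate the full factorial. The extremal minorants of Carneiro, Littmann and Vaaler (2013) turn this agreement into matching bounds on the efficiency.

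## 4. Nonregular Fractions

**Theorem 4.1.** *(a) Let $p_n$ be the empirical distribution of $n$ independent uniform settings, where $n\gg k^{3/2}\log k$. For every $\varepsilon>0$, with probability tending to one,*
$$\Psi(p_n,\beta)\ge(1-\varepsilon)\Psi(u,\beta)\quad\text{for all }\beta\in B.$$
*In particular, the relative efficiency of $p_n$ tends to one in probability.*

*(b) For large $k$, every design with at most $n$ support points has relative efficiency at most $C\exp(-ck^{3/2}/n)$.*

**Remark 4.1.** The scale $k^{3/2}$ is $k\|\beta\|$ at the corners of $B$, up to a constant. This scale is known to govern the existence of the maximum likelihood estimator for Gaussian covariates at a given parameter (Candès and Sur, 2020; Chardon, Lerasle and Mourtada, 2024). The latter paper also bounds empirical information matrices from below and studies random two-level covariates. Theorem 4.1 gives efficiency $1-o(1)$ simultaneously over the box, and its converse covers all designs.

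**Remark 4.2.** Explicit designs of nearly polynomial size also exist. Gopalan, Kane and Meka (2018, Theorem 1.1) construct a distribution on $k^{O((\log\log k)^2)}$ settings that reproduces $E_u\prod_if_i(x_i)$ to within $k^{-2}$ whenever all $|f_i|\le1$. Multiply its runs entrywise by independent runs of a resolution V fraction of size $O(k^2)$. By Lemma S5 and Theorem 3.1, the resulting design has relative efficiency $1-o(1)$.

## 5. Examples

**Example 5.1.** The table gives the constants of Theorem 3.2. The last column is the value of $m/k$ at which regular fractions first match the full factorial in the limit.

| $b$ | $\theta(b)$ | $\theta(2b)/\theta(b)$ | $\theta(4b)/\theta(b)$ | $\theta(8b)/\theta(b)$ | $1-r_b^2$ |
|---|---|---|---|---|---|
| 1 | 0.998 | 0.862 | 0.283 | 0.011 | 0.257 |
| 2 | 0.860 | 0.329 | 0.012 | $8.4\times10^{-6}$ | 0.892 |
| 3 | 0.544 | 0.109 | $5.4\times10^{-4}$ | $6.7\times10^{-9}$ | 0.988 |

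YMM often use the range $[-3,3]$. For that range, a regular fraction needs about $2^{0.95k}$ runs to be even half as efficient as the full factorial.

**Example 5.2.** In the odor experiment take $\beta=(0,3,3,3,3)'$, which lies on the boundary of the ranges used by YMM. The uniform design on $D=-ABC$ has $\Psi=\nu(6)=0.00247$. For the full factorial, $M$ has eigenvalues $0.0950$, $0.00124$ and $0.126$ (three times), so $\Psi=0.0473$. The maximum loss of efficiency of the half-fraction thus exceeds 94%.

## 6. Discussion and Future Research

When there are many factors and protection against all bounded effects is wanted, a random fraction is exponentially more economical than any regular one. Reallocating observations within a regular fraction does not close the gap.

These results concern the worst case. They do not contradict the simulations of YMM, which use quantiles of the loss for four factors, and they do not address Bayes efficiency.

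Three questions remain open. Theorem 4.1 leaves a factor $\log k$ between the necessary and sufficient run sizes. Theorem 3.2 does not describe the polylogarithmic windows between its steps. Finally, Theorem 3.3(a) and Theorem 3.4 do not involve the link, but the exact constants use the fact that the logistic weight is a scale mixture of normal densities. It would be useful to find the constants for other links and for models with interactions.

---

# Supplementary Materials

## Proofs

Write $R=(\beta_1^2+\cdots+\beta_k^2)^{1/2}$ and $\tau_k=b\sqrt{2\pi k}$. A design has *strength four* if any four of its factors are independent and uniform. We often use the following fact: for each $T<\pi$ there is $\kappa>0$ with
$$|\cos s|\le e^{-\kappa s^2}\qquad(|s|\le T).\tag{S.1}$$

Six lemmas prepare for Theorem 3.1 and are reused afterwards.

**Lemma S1.** *For each $h>0$ there is a bounded, continuous, integrable real function $g_h\le\nu$ whose transform $\hat g_h(t)=\int g_h(\eta)e^{-\mathrm it\eta}d\eta$ vanishes for $|t|\ge\pi/h$ and satisfies $\hat g_h(0)=\theta(h)$. The function $\theta$ is continuous and strictly decreasing.*

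*Proof.* Let $\varphi$ be a centered normal density. After rescaling, Carneiro, Littmann and Vaaler (2013, Theorem 2 with (1.4) and (1.11)) give a continuous integrable $g_\varphi\le\varphi$ whose transform vanishes for $|t|\ge\pi/h$ and for which
$$\int g_\varphi=2h\sum_r\varphi((2r+1)h).$$
Since $|g_\varphi|\le2\varphi-g_\varphi$, we have $\int|g_\varphi|\le2$. Fourier inversion then gives $|g_\varphi|\le2/h$. The logistic density $\nu$ is a mixture of centered normal densities (Andrews and Mallows, 1974). Take $g_h$ to be the same mixture of the $g_\varphi$.

Continuity of $\theta$ follows from its series. If $\varphi$ has variance $\sigma^2$ and $\zeta=e^{-\pi^2\sigma^2/(2h^2)}$, Poisson summation and Jacobi's product formula give
$$\int g_\varphi=\sum_{n\in\mathbb Z}(-1)^n\zeta^{n^2}=\prod_{n\ge1}(1-\zeta^{2n})(1-\zeta^{2n-1})^2.$$
This decreases strictly in $h$, and hence so does $\theta$. ∎

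**Lemma S2.** *Let $p$ have strength four, let $\|v\|=1$, and put $Y_0=(v'z)^2\mathbf 1\{|\eta|\le4\|\beta\|\}$. Then $E_pY_0\ge1/2$ and $E_pY_0^2\le3$. Consequently, for $\beta\in B$,*
$$M(p,\beta)\succeq\tfrac12\nu(4\|\beta\|)I\succeq e^{-C\sqrt k}I.$$

*Proof.* We have $E(v'z)^2=1$, $E(v'z)^4\le3$ and $P(|\eta|>4\|\beta\|)\le1/16$. The Cauchy–Schwarz inequality gives $EY_0\ge1-\sqrt3/4$. ∎

Lemma S2 is used with the following consequence of the minimax principle for eigenvalues. Suppose $M\succeq e^{-C\sqrt k}I$, and $v'Mv\ge\mu\|v\|^2$ on a subspace of codimension $o(\sqrt k)$, where $0<\mu\le1$. Then
$$|M|^{1/(k+1)}\ge(1-o(1))\mu.\tag{S.2}$$

**Lemma S3.** *Let $G$ be a real function on $\{-1,1\}^k$ with $\mu=E_uG\ge c/\sqrt k$ and $E_u|G|^{4/3}\le C\mu$. Then $E_u[G(v'z)^2]\ge(1-k^{-1/16})\mu\|v\|^2$ on a subspace of codimension $O(k^{3/8})$.*

*Proof.* The matrix $A=E_u[Gzz']-\mu I$ has zero diagonal. The polynomial $P=z'Az$ has degree at most two, and $E_uP^2=2\|A\|_F^2$. Bonami's inequality for such polynomials states that $\|P\|_4\le3\|P\|_2$ (O'Donnell, 2014, Chapter 9). Hence
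$$\|A\|_F^2=E_u[GP]\le3\sqrt2\,\|G\|_{4/3}\|A\|_F,$$
so $\|A\|_F^2\le C\mu^{3/2}$. At most $C\mu^{-1/2}k^{1/8}=O(k^{3/8})$ eigenvalues of $A$ lie below $-k^{-1/16}\mu$. ∎

**Lemma S4.** *Let $\beta\in B$.*

*(a) For every real $s$, $E_u\nu(s+\sum_{i\ge1}\beta_ix_i)\le C/R$.*

*(b) For fixed $h>b$, $\sqrt{2\pi}\,R\,E_ug_h(\eta)\to\theta(h)$ as $R\to\infty$, uniformly in $k$ and $\beta$.*

*Proof.* Since $\sum_{i\ge1}|\beta_i|^3\le bR^2$, the Berry–Esseen theorem bounds the probability of every unit interval by $C/R$. Summing against $e^{-|\eta|}$ gives (a). For (b), Fourier inversion gives
$$R\,E_ug_h(\eta)=\frac1{2\pi}\int_{|s|\le\pi R/h}\hat g_h(s/R)\,e^{\mathrm is\beta_0/R}\prod_{i\ge1}\cos(s\beta_i/R)\,ds.$$
Along any sequence with $R\to\infty$, the integrand tends to $\theta(h)e^{-s^2/2}$. By (S.1) it is dominated by $Ce^{-\kappa s^2}$. ∎

**Lemma S5.** *Fix $h>b$. Consider a sequence of designs $p$ of strength four and parameters $\beta\in B$ such that*
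$$\max_{i,i'}\ \sup_{|t|\le\pi/h}\big|E_p[z_iz_{i'}e^{\mathrm it\eta}]-E_u[z_iz_{i'}e^{\mathrm it\eta}]\big|=O(k^{-2}).\tag{S.3}$$
*If $\bar R\ge R$ and $\bar R\to\infty$, then $\Psi(p,\beta)\ge(\theta(h)-o(1))/(\sqrt{2\pi}\,\bar R)$.*

*Proof.* It suffices to treat subsequences on which $R$ is bounded or tends to infinity. In the first case, Lemma S2 bounds $\Psi$ below by a positive constant. In the second, Fourier inversion and (S.3) give
$$M(p,\beta)\succeq E_p[g_h(\eta)zz']\succeq E_u[g_h(\eta)zz']-O(1/k)I.$$
By Lemma S4(b), $\mu=E_ug_h(\eta)\sim\theta(h)/(\sqrt{2\pi}R)$, so $\mu\ge c/\sqrt k$. Because $g_h$ is bounded and $|g_h|\le2\nu-g_h$, Lemma S4(a) gives $E_u|g_h(\eta)|^{4/3}\le C\mu$. Now apply Lemma S3, Lemma S2 and (S.2). ∎

**Lemma S6.** *Let $\beta\in B$, and suppose that the factors split into three sets:*

- *a set $W$ of even size, on which $|\beta_i|=b$;*
- *a set $Z$, on which $\beta_i=0$;*
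- *a possibly empty set $J$ of size $O(\log k)$, which has a setting with $\beta_0+\sum_J\beta_ix_i=0$.*

*Then $\Psi^*(\beta)=1/4-o(1)$, uniformly over such $\beta$.*

*Proof.* Let $p_0$ fix that setting on $J$, be uniform on $Z$, and be independently uniform over the settings on $W$ with $\sum_W\beta_ix_i=0$. Then $\eta=0$ on its support. For distinct $i,i'\in W$,
$$E_{p_0}x_ix_{i'}=-\frac{\beta_i\beta_{i'}}{b^2(|W|-1)}.$$
Thus $v'M(p_0,\beta)v\ge\|v\|^2/4$ whenever $v$ is supported on $W\cup Z$ and orthogonal to $\beta$. These $v$ form a subspace of codimension at most $|J|+2$. Apply (S.2) to the design $(1-1/k)p_0+u/k$, using Lemma S2 for $u$. The upper bound is (2.1). ∎

**Proof of Theorem 3.1.** Apply Lemma S5 with $p=u$, $\bar R=b\sqrt k$ and $\beta$ minimizing $\Psi(u,\beta)$, and let $h\downarrow b$. Since $\Psi^*\le1/4$, we obtain $\mathrm{Eff}(u)\ge(4\theta(b)-o(1))/\tau_k$.

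For the reverse bound, choose $J$ of size $\lceil\log k\rceil$ or $\lceil\log k\rceil+1$ so that its complement $W$ has even size. Put $\beta_0=b$, $\beta_i=b$ on $W$, and $\beta_i=b/|J|$ on $J$. Then
$$\eta=b\Big(1+\sum_Wx_i\Big)+\Delta,$$
where $\Delta$ is independent of the sum, bounded by $b$, and tends to zero in probability. Each value of $\sum_Wx_i$ has probability at most $\sqrt{2/(\pi|W|)}$. Therefore
$$\Psi(u,\beta)\le E_u\nu(\eta)\le Ee^{|\Delta|}\sqrt{\frac2{\pi|W|}}\cdot\frac{\theta(b)}{2b}=\frac{\theta(b)+o(1)}{\tau_k}.$$
Lemma S6 gives $\Psi^*(\beta)\to1/4$. ∎

The next lemma is the inclusion–exclusion bound used by Even et al. (1998), in a form for bounded variables.

**Lemma S7.** *If $U_1,\ldots,U_q\in[0,2]$ are $d$-wise independent and $\sum_lEU_l\le d/8$, then*
$$\Big|E\prod_l(1-U_l)-\prod_l(1-EU_l)\Big|\le2e^{-d}.$$

*Proof.* Let $\mathsf e_r$ denote the elementary symmetric polynomials. Iterate the identity
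$$\prod_l(1-U_l)=1-\sum_lU_l\prod_{l'>l}(1-U_{l'})$$
$d$ times and use $|1-U_l|\le1$. This shows that the product differs from $\sum_{r<d}(-1)^r\mathsf e_r(U)$ by at most $\mathsf e_d(U)$. For $r\le d$, the mean of $\mathsf e_r(U)$ is the same as under full independence. Finally, $E\,\mathsf e_d(U)\le(d/8)^d/d!\le e^{-d}$. ∎

**Proof of Theorem 3.4.** The division into two cases below follows the variance dichotomy of Gopalan, Kane and Meka (2018). We use induction on $j$. The error is zero for $j=0$.

Let $j\ge1$, so that $T<\pi/2$. Let $\epsilon$ be the largest error for $F_{j-1}$ over frequencies bounded by $2T<\pi/2^{j-1}$. It suffices to bound the error for $F_j$ by $2q\epsilon+Ce^{-cd}$. This is trivial if $q\epsilon>1$, so assume $q\epsilon\le1$.

Split $\omega$ into blocks $\omega^{(l)}$, and put $S_l=w_l'\omega^{(l)}$ and $\xi_l=\min\{1,\|\omega^{(l)}\|^2\}$. Averaging over the signs $\sigma_l$ gives
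$$\phi:=E_{F_j}e^{\mathrm i\omega'x}=E\prod_l\cos S_l.$$

*Case 1: $\sum_l\xi_l\le d/40$.* The variables $U_l=1-\cos S_l$ satisfy $EU_l\le\xi_l+\epsilon$, so Lemma S7 applies. Each $E\cos S_l$ is within $\epsilon$ of $\prod_i\cos\omega_i^{(l)}$. The total error is at most $2e^{-d}+q\epsilon$.

*Case 2: $\sum_l\xi_l>d/40$.* Choose a set $L$ of blocks with $d/40<\sum_L\xi_l\le d/40+1$. Put $U_l=\sin^2S_l$. Its mean is within $\epsilon$ of $\frac12(1-\prod_i\cos2\omega_i^{(l)})$. By (S.1) on $[-2T,2T]$ and the bound $1-\cos2s\le2s^2$,
$$c\,\xi_l-\epsilon\le EU_l\le\xi_l+\epsilon.$$
Hence $\sum_LEU_l\le d/40+2\le d/8$, and Lemma S7 gives
$$|\phi|^2\le E\prod_{l\in L}(1-U_l)\le e^{1-cd/40}+2e^{-d}.$$
Also $|\prod_i\cos\omega_i|\le e^{-\kappa d/40}$ by (S.1). The error is therefore at most $Ce^{-cd}$. ∎

Two further lemmas supply the upper bounds. The first uses an expansion familiar from the theory of divisible codes (Ward, 1990).

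**Lemma S8.** *Reduce the array (2.2) modulo $Q=2^{j+1}$. Its rows generate an additive group of order at most $2^{D_j(m)}$, and so do its columns.*

*Proof.* Expanding (2.2) gives
$$x(y)=\sum_{S\subset\{1,\ldots,m\}}2^{|S|}y_S\,v_S,\qquad y_S=\prod_{l\in S}y_l,$$
for some integer vectors $v_S$. Terms with $|S|>j$ vanish modulo $Q$. So the rows lie in the group generated by the vectors $2^{|S|}v_S$ with $|S|\le j$. The columns lie in the group generated by the corresponding functions $2^{|S|}y_S$. In both cases the generator indexed by $S$ has order at most $2^{j+1-|S|}$. ∎

The second is a weight-enumerator form of the decomposition of codes due to Khanna, Putterman and Sudan (2024), for which we give a direct proof. Let $\mathrm{wt}(\psi)$ count the nonzero coordinates of $\psi$, and let $\mathcal C_K$ denote the projection of $\mathcal C$ onto the coordinates in $K$.

**Lemma S9.** *For every subgroup $\mathcal C\subset\mathbb Z_Q^k$ and every $\lambda>0$, there is a set $K$ of at least $k-\lambda\log_2|\mathcal C|$ coordinates such that*
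$$\sum_{\psi\in\mathcal C_K}\zeta^{\mathrm{wt}(\psi)}\le\exp\big(\zeta^{\lambda/2}\log|\mathcal C|\big)\qquad(0<\zeta<1).$$

*Proof.* Choose $K$ to maximize $|K|-\lambda\log_2|\mathcal C_K|$. Comparison with the full set of coordinates gives the bound on $|K|$.

Let $H$ be a subgroup of $\mathcal C_K$, and let $S$ be the set of coordinates on which $H$ is not identically zero. Then $|\mathcal C_{K\setminus S}|\le|\mathcal C_K|/|H|$, so maximality gives $|S|\ge\lambda\log_2|H|$. Each coordinate in $S$ is nonzero on at least half of $H$. Hence
$$\sum_{\psi\in H}\mathrm{wt}(\psi)\ge\frac\lambda2|H|\log|H|.$$

Now mark each coordinate independently with probability $1-e^{-s}$. Let $H_s$ be the subgroup of $\mathcal C_K$ that vanishes on the marked coordinates. Then $Y(s):=\sum_\psi e^{-s\,\mathrm{wt}(\psi)}=E|H_s|$, and Jensen's inequality gives
$$-Y'(s)=E\sum_{\psi\in H_s}\mathrm{wt}(\psi)\ge\frac\lambda2Y(s)\log Y(s).$$
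Therefore $\log Y(s)\le e^{-\lambda s/2}\log|\mathcal C|$. Take $e^{-s}=\zeta$. ∎

**Proof of Theorem 3.2.** By Theorem 3.1, it suffices to find the limit of the largest value of $\tau_k\mathrm{Eff}(p)/4$ and divide it by $\theta(b)$.

*Lower bound in (b), and in (a) for $\alpha=0$.* In the latter case put $j=1$. Take $q=\lceil k^{1/(j+1)}\rceil$. The hypothesis on $m$ allows us to choose $d\gg\log k$ with $2qd^j\le m$. Let $p$ be uniform on $F_j$ restricted to $k$ columns.

Fix $h>2^jb$ and put $T=\pi b/h<\pi/2^j$. The error in Theorem 3.4 is then $O(k^{-2})$. For $x=\pm1$,
$$xe^{\mathrm i\omega x}=\mathrm i\sin\omega+\cos\omega\,\frac{e^{\mathrm iTx}-e^{-\mathrm iTx}}{2\mathrm i\sin T}.$$
So the difference between $E_p$ and $E_u$ remains $O(k^{-2})$ when $e^{\mathrm i\omega'x}$ is multiplied by at most four distinct coordinates. This proves (S.3) uniformly on $B$.

Taking $\omega=0$ shows that products of one to four distinct factors have mean $o(1)$. On a regular fraction these means lie in $\{0,\pm1\}$, so $p$ has strength four for large $k$. Apply Lemma S5 with $\bar R=b\sqrt k$ and $\beta$ minimizing $\Psi(p,\beta)$, and let $h\downarrow2^jb$. With (2.1), this gives
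$$\mathrm{Eff}(p)\ge\frac{4\theta(2^jb)-o(1)}{\tau_k}.$$

*Lower bound in (a) for $\alpha>0$.* Let $k_1=m-\lceil k^{2/3}\rceil$. Let $p$ be the product of the full factorial in the first $k_1$ factors and $F_1$ in the others, with $q=\lceil\sqrt k\rceil$ and $d=\lceil\log^2k\rceil$. For large $k$, this is a regular fraction of strength four with at most $2^m$ runs. It satisfies (S.3) for every $h>2b$.

Let $\beta$ minimize $\Psi(p,\beta)$, and put $R_1^2=\sum_{i=1}^{k_1}\beta_i^2$. Passing to subsequences, we have two cases.

If $R_1^2\le\sqrt k$, then $R^2\le(1-\alpha+o(1))b^2k$. Lemma S5 with $h\downarrow2b$ gives
$$\tau_k\Psi(p,\beta)\ge\frac{\theta(2b)}{\sqrt{1-\alpha}}-o(1).$$

If $R_1^2>\sqrt k$, then (S.3) holds for every $h>b$. The range $|t|\le\pi/(4b)$ is already covered. For $\pi/(4b)<|t|\le\pi/h$, both expectations contain the factor $\cos(t\beta_i)$ for all but at most two of the first $k_1$ factors. By (S.1), both are at most $\exp\{-c(\sqrt k-2b^2)\}$ in modulus. Lemma S5 with $h\downarrow b$ now gives $\tau_k\Psi(p,\beta)\ge\theta(b)-o(1)$.

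The smaller of the two bounds is the one claimed.

*Upper bound in (a).* Suppose $p$ is supported in a regular fraction that has a word $W$ of even length. For $a\in\{-1,1\}^W$, the residue of $a'x=\sum_Wa_ix_i$ modulo 4 is 0 or 2, and it is determined by $\prod_Wa_ix_i$. Exactly half of these vectors $a$ therefore satisfy $a'x\equiv2\pmod4$ at every run.

Choose $a$ uniformly from that half. At each run, every value of $a'x$ has probability at most $2\sqrt{2/(\pi|W|)}$. Hence
$$E_aE_p\nu(ba'x)\le2\sqrt{\frac2{\pi|W|}}\cdot\frac{\theta(2b)}{4b}.$$
Some $a$ satisfies the same bound. Take $\beta_i=ba_i$ on $W$ and all other coefficients zero. By (2.1) and Lemma S6,
$$\mathrm{Eff}(p)\le\frac{4\theta(2b)+o(1)}{b\sqrt{2\pi|W|}}.\tag{S.4}$$

It remains to find a long word. Associate with factor $i$ the vector $(1,\mathbf 1_{I_i})\in\mathbb F_2^{m+1}$. The sum of all $k$ vectors equals the sum of at most $m+1$ of them. Removing those leaves a set with sum zero, which is a word of even length at least $k-m-1$. Now (S.4) and $\rho\le1$ prove the upper bound.

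*Upper bound in (b).* Let $p$ be supported in a regular fraction with at most $2^m$ runs. Let $\mathcal C\subset\mathbb Z_Q^k$ be generated by these runs, where $Q=2^{j+1}$. By Lemma S8, $\log_2|\mathcal C|=O(m^j)=o(k/\log k)$.

Fix $\varepsilon\in(0,1/2)$, and put
$$f(t)=\varepsilon+(1-\varepsilon)\cos t,\qquad\zeta=\max_{\pi/Q\le|t|\le\pi}|f(t)|<1.$$
Apply Lemma S9 with $\lambda=4\log k/\log(1/\zeta)$. We obtain $K$ with $|K|=k-o(k)$ and
$$\delta:=\sum_{\psi\in\mathcal C_K\setminus\{0\}}\zeta^{\mathrm{wt}(\psi)}=O(1/k).$$

For $i\in K$, let the $a_i$ be independent, equal to $0$ with probability $\varepsilon$ and otherwise a uniform sign. Their characteristic function is $f$. Put $a_i=0$ outside $K$. Fix $i_0\in K$, and let $\mathcal E$ be the event
$$a'\psi\equiv(Q/2)\psi_{i_0}\pmod Q\quad\text{for all }\psi\in\mathcal C_K.$$
On $\mathcal E$, every run has $a'x\equiv Q/2\pmod Q$. Orthogonality of characters gives
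$$\mathbf 1_{\mathcal E}=\frac1{|\mathcal C_K|}\sum_{\psi\in\mathcal C_K}(-1)^{\psi_{i_0}}e^{2\pi\mathrm i\,a'\psi/Q}.$$
Thus $P(\mathcal E)\ge(1-\delta)/|\mathcal C_K|$. For every run $x$ and every integer $r$, the same formula gives
$$P(\mathcal E,\ a'x=r)\le\frac1{2\pi|\mathcal C_K|}\int_{-\pi}^{\pi}\sum_{\psi\in\mathcal C_K}\prod_{i\in K}\big|f(tx_i+2\pi\psi_i/Q)\big|\,dt.$$

The projection of $x$ belongs to $\mathcal C_K$, so the integrand has period $2\pi/Q$. For $|t|\le\pi/Q$, each factor with $\psi_i\ne0$ is at most $\zeta$, so the integrand is at most $f(t)^{|K|}+\delta$. Laplace's method now gives, uniformly in $x$ and $r$,
$$P(a'x=r\mid\mathcal E)\le\frac{(1+o(1))\,Q}{\sqrt{2\pi(1-\varepsilon)k}}.$$
The sum of $\nu(br)$ over $r\equiv Q/2\pmod Q$ is $\theta(2^jb)/(bQ)$. Consequently some $a\in\mathcal E$ satisfies
$$E_p\nu(ba'x)\le\frac{\theta(2^jb)+o(1)}{\tau_k\sqrt{1-\varepsilon}}.$$
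Since $a'x$ is even, $a$ has an even number of nonzero entries. Apply (2.1) and Lemma S6 with $\beta_0=0$ and $\beta_i=ba_i$, and then let $\varepsilon\downarrow0$. ∎

**Proof of Corollary 3.2.** The first claim follows from (S.4) with $|W|=k$ and Theorem 3.1. For the second, take the fraction constructed for Theorem 3.2(a) with $1-r_b^2\le\alpha<1$. It lies in a regular half-fraction, which is a disjoint union of copies of it obtained by switching levels. By concavity, the uniform design on this half-fraction is at least as efficient. ∎

**Proof of Theorem 3.3.** (a) We use a growth argument for subset sums, in the manner of Erdős and Heilbronn (1964). Regard the columns $x_1,\ldots,x_k$ as elements of the group $G$ that they generate modulo $2^{j+1}$. The constant column $e$ with value $2^j$ equals $2^jx_i$ for every $i$.

Let $S_i$ be the set of subset sums of the first $i$ columns. If no suitable $a$ exists, then $S_i$ and $S_i+e$ are disjoint for all $i$. The function $g\mapsto|(S_i+g)\setminus S_i|$ is subadditive, so
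$$|S_i|=|(S_i+2^jx_{i+1})\setminus S_i|\le2^j\,|(S_i+x_{i+1})\setminus S_i|.$$
Hence $|S_{i+1}|\ge(1+2^{-j})|S_i|$, and Lemma S8 gives $|S_k|\ge2^{k/2^j}\ge|G|$. This contradicts the disjointness of $S_k$ and $S_k+e$.

(b) Take $m=\lceil A\log_2k\rceil$ and $j=\lfloor2\gamma\log_2k\rfloor$. Since $D_j(m)\le(j+1)(\mathrm em/j)^j$,
$$2^jD_j(m)\le k^{2\gamma\log_2(\mathrm eA/\gamma)+o(1)}.$$
For small $\gamma$ and large $k$ this is at most $k$. With $a$ from (a), put $\beta_0=0$ and $\beta_i=ba_i$. Then $|\eta|\ge2^jb$ at every run. By (2.1) and Lemma S6, $\mathrm{Eff}(p)\le5e^{-2^jb}\le\exp(-k^\gamma)$ for large $k$. ∎

**Proof of Theorem 4.1.** (a) Fix $\beta\in B$ and let $\mu=E_u\nu(\eta)$. Lemma S2 for bounded $R$ and Lemma S4(b) for large $R$ give $\mu\ge c/(1+R)$. For a unit vector $v$, put $Y=\nu(\eta)(v'z)^2$. We claim that
$$E_uY^2\le C/(1+R).$$

This is immediate if $R^2\le3b^2$. Otherwise, split the factors into two sets, each contributing at least $R^2/3$ to $R^2$. Write $v'z=V_1+V_2$ accordingly, with the constant term in $V_1$. Then $Y^2\le2\nu(\eta)(V_1^4+V_2^4)$. For each term, condition on the factors in $V_l$, apply Lemma S4(a) to the others, and use $EV_l^4\le3$. This proves the claim.

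By Lemma S3, $E_uY\ge(1-o(1))\mu$ for unit vectors in a subspace $\mathcal V_\beta$ of codimension $O(k^{3/8})$. For nonnegative $Y$, the inequality $e^{-sY}\le1-sY+s^2Y^2/2$ and Markov's inequality give
$$P\big(E_{p_n}Y\le(1-\varepsilon)E_uY\big)\le\exp\Big\{-\frac{n\varepsilon^2(E_uY)^2}{2E_uY^2}\Big\}.$$
For $v\in\mathcal V_\beta$ this is at most $\exp(-c\varepsilon^2n/\sqrt k)$. The same bound holds for the variable $Y_0$ of Lemma S2, for every unit vector $v$.

Take a grid in $B$ of mesh $k^{-2}$. At each grid point, take $k^{-3}$-nets of the unit spheres of $\mathcal V_\beta$ and $\mathbb R^{k+1}$. There are $\exp\{O(k\log k)\}$ pairs $(\beta,v)$ in all. Since $n\gg k^{3/2}\log k$, with probability tending to one none of the lower deviations occurs.

The empirical quadratic forms have norm at most $k+1$, so passing from the nets to the spheres costs $O(k^{-2})$. We may assume $\varepsilon<1/3$. At every grid point we then have
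$$M(p_n,\beta)\succeq\tfrac15\nu(4\|\beta\|)I,\qquad v'M(p_n,\beta)v\ge(1-2\varepsilon)\mu\|v\|^2\quad(v\in\mathcal V_\beta).$$
By (S.2) and (2.1), $\Psi(p_n,\beta)\ge(1-3\varepsilon)\Psi(u,\beta)$. Moving $\beta$ to the nearest grid point changes every $\eta$ by $O(1/k)$, and hence changes both sides by factors $e^{O(1/k)}$. Since $\varepsilon$ is arbitrary, (a) follows.

(b) Put $L=c_1k^{3/2}/n$ for a small constant $c_1$. If $L\le1$ the claim is trivial, so assume $L>1$. Let $\beta_0=0$. Give the first $2\lfloor k/2\rfloor$ factors independent uniform coefficients $\pm b$, and give any remaining factor coefficient zero. At each setting, $\eta$ lies in $2b\mathbb Z$ and takes each value with probability at most $C/\sqrt k$.

Let $N$ count the support points with $|\eta|\le L$, and let $M_2$ be the contribution of the other points to $M$. For small $c_1$,
$$EN\le CnL/\sqrt k\le k/8,\qquad E\operatorname{tr}M\le C\sqrt k,\qquad E\operatorname{tr}M_2\le C\sqrt k\,e^{-L}.$$
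By Markov's inequality, there is a $\beta$ for which each of the three quantities is at most four times its bound.

For this $\beta$, the matrix $M-M_2$ has rank at most $k/2$. By Weyl's inequalities, the smallest $\lceil(k+1)/2\rceil$ eigenvalues of $M$ sum to at most $\operatorname{tr}M_2$. Apply the arithmetic–geometric mean inequality separately to these eigenvalues and to the rest. This gives
$$\Psi(p,\beta)\le Ck^{-1/2}e^{-L/2}.$$
Lemma S6 and Theorem 3.1 complete the proof. ∎
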